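# Accelerating the gradient LASSO independently of the number of features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study LASSO with $d$ separate $L_1$ constraints and a smooth convex loss, when the design is too wide to store and its columns are read in a fixed order, grouped by constraint. The gradient LASSO, with all blocks updated in each pass, has error at most $2M/(m+2)$ after $m$ passes. Here $M$ is the smoothness constant times the squared diameter of the set of feasible fits. We give a randomized algorithm whose error is $O(M\log^2(2d)\log^3(md)/m^2)$ with high probability. The number of vectors that it stores is a polynomial, of high degree, in $m$ and $d$. Neither bound involves the number of features or observations. We also prove that no algorithm with limited memory can improve on the order $M/m^2$ when there are sufficiently many features. For $d\ge m$, a number of features polynomial in $d$ and the memory suffices.

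## 1. Introduction

The LASSO of Tibshirani (1996) is often applied to designs whose columns are generated when needed, such as kernel sections and interactions. The main cost of fitting is then the number of passes over the features. Kim and Kim (2004) proposed the gradient LASSO for such problems and allowed several $L_1$ constraints. Their method is of the type introduced by Frank and Wolfe (1956). They stressed that its rate $M/m$ does not involve the number of inputs, argued that this rate is nearly optimal, and asked for faster convergence near the optimum.

Later work supports their optimality claim for methods that add one extreme point per iteration (Jaggi, 2013; Lan, 2013). Known faster methods give up independence of the dimension. The entropic method of Nesterov (2005) has rate $(\log p)/m^2$ for $p$ features, and with $d$ constraints its standard analysis gives a constant as large as $dM$. Streaming algorithms for linear programming and related problems use a number of passes that grows with the ambient dimension, which here is the sample size (Assadi et al., 2019; Çekirge et al., 2025). For the related problem of the minimum enclosing ball, the standard dimension-free algorithm again has rate $1/m$ (Bădoiu & Clarkson, 2003).

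In this paper we ask what an arbitrary algorithm can achieve in $m$ passes without storing the design. Up to logarithmic factors in $m$ and $d$, the answer is $M/m^2$.

The main result is the upper bound. It has no dependence on $p$, it keeps the constant $M$ of Kim and Kim, and it uses polynomial memory and polynomial work per column. To our knowledge, a rate faster than $1/m$ with these properties is new even for $d=1$. The main tool is a routine that imitates a Euclidean proximal step over the convex hull of a stream in a single pass. An individual step may be inaccurate, but the total error against any fixed comparison point is small.

Section 2 describes the problem and Section 3 the algorithm. Section 4 proves the convergence rate, Section 5 proves the lower bound, and Section 6 discusses limitations.

## 2. LASSO with sequential access

Let $z_{lk}\in R^n$ be the $k$th column of block $l$, multiplied by the $L_1$ bound of that block, for $k\le p_l$ and $l\le d$. Put
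$$\mathcal F_l=\{\pm z_{l1},\dots,\pm z_{lp_l}\},\qquad \mathcal S=co(\mathcal F_1)+\dots+co(\mathcal F_d).$$
LASSO minimizes the empirical risk $C(F)$ over fitted vectors $F\in\mathcal S$. We assume throughout that $C$ is convex and that $\nabla C$ is $L$-Lipschitz on $\mathcal S$ in the Euclidean norm. Write
$$R=\max_{F\in\mathcal S}\|F\|>0,\qquad M=L\,\mathrm{diam}(\mathcal S)^2=4LR^2,\qquad \Delta C(F)=C(F)-\min_{\mathcal S}C .$$

A *pass* presents the columns of block 1, then those of block 2, and so on. The order within a block is arbitrary, but is the same in every pass. The algorithm knows $L$ and can evaluate $\nabla C$. For the upper bound we count real arithmetic operations, including exponentials and draws of uniform and normal variables.

**Example 1.** *Regression.* The squared loss has $L=2$ and the logistic loss has $L=1/4$. The ordinary LASSO is the case $d=1$.

**Example 2.** *Functional ANOVA.* In likelihood basis pursuit one may constrain each component separately, so that $d$ is large. Let $r_l=\max_k\|z_{lk}\|$. Combining the blocks by the triangle inequality leads to the constant $L(\sum_l r_l)^2$. For orthogonal blocks with equal $r_l$, this is $dM/4$.

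**Remark.** The bound $2M/(m+2)$ holds for the Frank–Wolfe method on $\mathcal S$, which updates every block in each pass (Jaggi, 2013). This is our baseline. For general $d$ the bound cannot hold when each iteration changes one block, as in the algorithm printed by Kim and Kim. Take $d=100$ orthonormal columns, one per block, let $y$ be their sum, and let $C(F)=\|F-y\|^2$. Then $M=800$, and 50 such iterations from zero leave $\Delta C\ge50>2M/52$.

## 3. Algorithm

We first treat one block, scaled so that its atoms form a finite subset $\mathcal F$ of the unit ball. Fix an atom $a_0$, a failure probability $\zeta_0$, and a power of two $H\ge m$. Set
$$\Lambda=1+\log_2H,\qquad J=64H^4,\qquad K=\lceil Je^{\Lambda}\log(mJ/\zeta_0)\rceil,$$
and fix $\kappa$ with $1\le\kappa\le H/\Lambda$.

The routine is called $m$ times. Each call supplies vectors $h$ and $b$, which may depend on the past, such that
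$$\|b\|\le H,\qquad \langle h,a_0-a\rangle\le H\quad\text{for all }a\in\mathcal F. \tag{1}$$
It returns a substitute for the minimizer of $\langle h,x\rangle+\frac12\|x-b\|^2$ over $co(\mathcal F)$.

All updates in the routine are short gradient LASSO steps. Given a quadratic function $Q$, say that a point $a$ *violates* $v$ if $\langle\nabla Q(v),v-a\rangle>1/H$. A *step toward $a$* replaces $v$ by $v+(a-v)/(4H^2)$.

For an integer $r\ge1$, let $r^-$ be $r$ with its lowest nonzero binary digit deleted, and put
$$P_r=\{r-2^i:\ 2^i\text{ divides }r\},\qquad D_r=\{r,r^-,(r^-)^-,\dots\}\setminus\{0\},\qquad D_0=\emptyset .$$
For $r\le m$, both sets have at most $\Lambda$ elements. Also, $r-1$ and $r^-$ belong to $P_r$, and $D_{r^-}\subseteq D_{r-1}$.

Let $s\le m$. Suppose we are given $h_1,\dots,h_s$ satisfying (1), and $\theta_1,\dots,\theta_{s-1}$ of norm at most $2H$. Set $\theta_0=0$ and $v_0=a_0$. The following procedure maintains vectors $v_1,\dots,v_s$. Violations of $v_r$ refer to
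$$Q_r(v)=\langle h_r+\theta_{r-1},v\rangle+\frac\kappa2\sum_{j\in P_r}\|v-v_j\|^2 .$$

**Cascade of depth $s$**

1. Set $v_1=\dots=v_s=a_0$.
2. For each $a\in\mathcal F$ in the order of the stream, and for $r=1,\dots,s$ in turn: while $a$ violates $v_r$, step $v_r$ toward $a$ and reset $v_{r+1},\dots,v_s$ to $a_0$.

Write $v_r(a)$ for the value of $v_r$ just after $a$ has been processed. A *cell of depth $s$* is a maximal run of consecutive atoms in which no atom, except possibly the first, causes a step. All atoms of a cell $\omega$ share the same values $v_r(\omega)$. At depth 0 there is one cell.

Next we define a distribution on cells. Given a scale $\tau>0$, let $T=2\tau^2/\kappa$, and let $g_1,g_2,\dots$ be independent standard normal vectors in $R^n$. Writing $v_r=v_r(\omega)$, put
$$E_s(\omega)=\sum_{r\le s}\Big(\langle h_r,v_r\rangle+\frac\kappa4\|v_r-v_{r^-}\|^2\Big)+\sum_{r<s}\langle\theta_r,v_r\rangle,$$
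$$Z_s(\omega)=\tau\sum_{r\in D_s}\langle g_r,v_r-v_{r^-}\rangle .$$
For $\theta\in R^n$, draw the $g_r$ and then choose a cell with probability proportional to
$$\exp\big\{\big(Z_s(\omega)-E_s(\omega)-\langle\theta,v_s(\omega)\rangle\big)/T\big\}. \tag{2}$$
Let $\mu_s^\theta$ be the resulting law of $v_s(\omega)$, and let $\bar v_s(\theta)$ be its mean.

The algorithm samples only from $\mu_s^0$. There may be exponentially many cells, but they need not be stored. For each sample we draw the $g_r$ before the pass. When a new cell appears, it replaces the current choice with probability equal to its share of the total weight seen so far.

The routine keeps a separate *history* $(h_1,\theta_1),(h_2,\theta_2),\dots$ for each of the $2\Lambda$ scales $\tau\in\{1/H,2/H,4/H,\dots,2H\}$. All histories are initially empty.

**One-pass proximal step with input $(h,b)$**

1. For every scale, let $s-1$ be the length of its history and set $h_s=h$ provisionally. Run the cascades of all scales in the same pass. Draw $J$ independent batches, each containing $K$ independent samples from the law $\mu_s^0$ of every scale.
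2. Let $Q(x)=\langle h,x\rangle+\frac12\|x-b\|^2$ and $x=a_0$. Examine the batches in order. If a batch contains a point that violates $x$, make one step toward that point and go to the next batch. Otherwise stop.
3. Let $\theta=x-b$. Append $(h,\theta)$ to the history of the smallest scale $\tau\ge\|\theta\|$, leave the other histories unchanged, and return $x$.

We now combine the blocks. After adding zero blocks, which at most doubles $d$, we may assume that $d$ is a power of two. Put $q=1+\log_2d$. Let $G_{lj}$ be the number of dyadic subintervals of $\{1,\dots,d\}$ that contain both $l$ and $j$. Let $U$ be the lower triangular matrix with $U+U'=G$, so that $U_{ll}=q/2$. Both matrices act blockwise on $(R^n)^d$.

Take $H$ to be the smallest power of two that is at least $2^{21}md^3$, and take $\kappa=160q\Lambda$ and $\zeta_0=\zeta/d$. Then $q\le\Lambda$ and $\kappa\Lambda\le160\Lambda^3\le H$.

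**Accelerated gradient LASSO**

1. In a preliminary pass, find $r_l=\max_k\|z_{lk}\|$ and a minimizer $a_{0l}$ of $\langle\nabla C(0),\cdot\rangle$ on each $\mathcal F_l$. Put $\rho_l=\max\{r_l,\ d^{-1/2}\max_jr_j\}$. Give block $l$ its own proximal routine, with atoms $\mathcal F_l/\rho_l$ and $a_0=a_{0l}/\rho_l$.
2. Set $F_0=X_0=0$, $b_1=0\in(R^n)^d$ and $\eta=1/(8q^2)$. Write $A_t=t(t+1)/2$.
3. For $t=1,\dots,m$:

   (a) Let $W_t=(A_{t-1}F_{t-1}+tX_{t-1})/A_t$ and $u_t=t\nabla C(W_t)/(32L)$.

   (b) For $l=1,\dots,d$, call the routine of block $l$ with
   $$h=\frac{2}{q\rho_l}\Big(u_t+\sum_{j<l}G_{lj}e_{tj}\Big),\qquad b=\frac{b_{tl}}{\rho_l}.$$
   Let $x_{tl}$ be $\rho_l$ times its output, and let $e_{tl}=x_{tl}-b_{tl}$.

   (c) Let $X_t=\sum_lx_{tl}$, $F_t=(A_{t-1}F_{t-1}+tX_t)/A_t$ and $b_{t+1}=b_t+\eta G^{-1}Ue_t$.
4. Return $F_m$.

Step 3(b) takes one pass, because the input of block $l$ depends only on blocks already read. We keep the weights of all convex combinations, so $F_m$ comes with a feasible coefficient vector.

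**Remark.** Several ingredients come from other settings.

- Steps 3(a) and 3(c) use Nesterov's acceleration in the form given by Tseng (2008).
- Correcting a triangular sweep in a symmetric metric is an idea found in Solodov and Svaiter (1999) and He et al. (2012). Our metric comes from the Rademacher–Menshov decomposition. Lin et al. (2023) accelerate cyclic methods in a different way.
- The cells act as branching experts (Gofer et al., 2013), selected by exponential weights with random perturbations (Kalai & Vempala, 2005). The dyadic arrangement of the noise resembles that of Dwork et al. (2010).
- Bubeck et al. (2019) and Carmon et al. (2023) reuse Gaussian samples at nearby points, which is the idea behind Lemma 4 below.
- Testing a candidate on fresh batches follows Angluin (1988).

## 4. Convergence Analysis

**Theorem 1.** *Assume the setting of Section 2, and let $m\ge2$ and $0<\zeta\le1/2$. The accelerated gradient LASSO makes $m+1$ passes and returns $F_m\in\mathcal S$. With probability at least $1-\zeta$,*
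$$\Delta C(F_m)\le c_1\,\frac{M\log^2(2d)\log^3(md)}{m^2}.$$
*It evaluates $m$ gradients and stores at most $(md)^{c_1}\log(1/\zeta)$ vectors of $R^n$, scalars and feature indices. It uses at most $n(md)^{c_1}\log(1/\zeta)$ operations per column read. The constant $c_1$ is absolute.*

We first prove six lemmas. Lemmas 1–5 concern one normalized block. Lemmas 2–4 concern one scale $\tau$ and an arbitrary fixed history. In particular, they apply to every history that the algorithm can produce.

**Lemma 1.** *Between two resets, each $v_r$ makes fewer than $J$ steps. The same holds for $x$ in Step 2 of the proximal routine. The value $v_r(a)$ is the same in all cascades of depth $s\ge r$, and each cell of depth $s-1$ is a union of at most $J$ cells of depth $s$.*

**Proof.** All the quadratics have Hessian at most $H$ times the identity, and all the iterates lie in $co(\mathcal F)$. With $\gamma=1/(4H^2)$, a step toward a violating point lowers the quadratic by at least
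$$\gamma/H-2H\gamma^2=1/(8H^3).$$
The function $Q_r$ does not change between resets of $v_r$. For $v\in co(\mathcal F)$, condition (1) gives
$$Q_r(a_0)-Q_r(v)\le H+4H+2\kappa\Lambda\le7H,\qquad Q(a_0)-Q(v)\le H+\tfrac12+2H\le7H.$$
So there are at most $56H^4<J$ steps.

The evolution of $v_1,\dots,v_r$ does not involve the later vectors, so $v_r(a)$ does not depend on the depth. Within a cell of depth $s-1$, the vector $v_s$ is not reset after the first atom. Each further cell of depth $s$ therefore requires one of its fewer than $J$ steps. □

**Lemma 2.** *For every $a\in\mathcal F$ and $s\le m$, with $v_r=v_r(a)$,*
$$\sum_{r\le s}\Big(\langle h_r+\theta_r,v_r-a\rangle+\frac\kappa4\|v_r-v_{r^-}\|^2\Big)\le4\kappa\Lambda+\frac1\kappa\sum_{r\le s}\|\theta_r\|^2 .$$

**Proof.** Once $a$ has been processed, it violates no $v_r$. Expanding this condition gives
$$\langle h_r+\theta_{r-1},v_r-a\rangle\le\frac1H+\frac\kappa2\sum_{j\in P_r}\big(\|v_j-a\|^2-\|v_r-a\|^2-\|v_r-v_j\|^2\big).$$
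Sum over $r$. For each fixed $i$, the squared distances to $a$ from the pairs with $r-j=2^i$ telescope along the multiples of $2^i$. Their sum is at most $\|a_0-a\|^2\le4$, and there are at most $\Lambda$ values of $i$. Since $r-1,r^-\in P_r$ and $s\le H$,
$$\sum_{r\le s}\langle h_r+\theta_{r-1},v_r-a\rangle\le1+2\kappa\Lambda-\frac\kappa4\sum_{r\le s}\big(\|v_r-v_{r-1}\|^2+\|v_r-v_{r^-}\|^2\big).$$
Summation by parts and Young's inequality give
$$\begin{aligned}\sum_{r\le s}\langle\theta_r-\theta_{r-1},v_r-a\rangle&=\langle\theta_s,v_s-a\rangle+\sum_{r\le s}\langle\theta_{r-1},v_{r-1}-v_r\rangle\\&\le\frac1\kappa\sum_{r\le s}\|\theta_r\|^2+\kappa+\frac\kappa4\sum_{r\le s}\|v_r-v_{r-1}\|^2 .\end{aligned}$$
Add the two bounds and use $1+\kappa\le2\kappa\Lambda$. □

Thus every atom has a cell that competes with it. The next lemma shows that the mean of the random cell competes with all atoms at once.

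**Lemma 3.** *If $\|\theta_r\|\le\tau$ for all $r\le s$, then for every $a\in co(\mathcal F)$,*
$$\sum_{r\le s}\langle h_r+\theta_r,\bar v_r(\theta_r)-a\rangle\le4\kappa\Lambda+\frac{10\Lambda}{\kappa}\,s\tau^2 .$$

**Proof.** By linearity we may take $a\in\mathcal F$. Define
$$\Phi_r(\theta)=T\,\mathbb E\log\sum_\omega\exp\big\{\big(Z_r(\omega)-E_r(\omega)-\langle\theta,v_r(\omega)\rangle\big)/T\big\}.$$
The sum is over cells of depth $r$, and the expectation is over the normal vectors with the history held fixed. This function is convex, $\nabla\Phi_r(\theta)=-\bar v_r(\theta)$, and $\Phi_0(\theta_0)=0$. We claim that
$$\Phi_r(-h_r)\le\Phi_{r-1}(\theta_{r-1})+T\log J. \tag{3}$$

At $\theta=-h_r$, the numerator of the exponent is
$$\big[Z_{r^-}-E_{r-1}-\langle\theta_{r-1},v_{r-1}\rangle\big]+\Big[\tau\langle g_r,v_r-v_{r^-}\rangle-\frac\kappa4\|v_r-v_{r^-}\|^2\Big].$$
The first bracket does not involve $g_r$. Because $\tau^2/(2T)=\kappa/4$, the exponential of $1/T$ times the second bracket has mean one. By concavity of the logarithm, deleting the second bracket gives an upper bound for $\Phi_r(-h_r)$.

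The first bracket depends only on the cell of depth $r-1$ that contains $\omega$. By Lemma 1, we may sum over those cells instead, at a cost of $T\log J$.

Finally, $D_{r^-}\subseteq D_{r-1}$, so the vector $Z_{r-1}-Z_{r^-}$, indexed by cells, is centered and independent of $Z_{r^-}$. The logarithm of a sum of exponentials is convex. By Jensen's inequality, replacing $Z_{r^-}$ with $Z_{r-1}$ can only increase the expectation. This proves (3).

Convexity of $\Phi_r$ gives
$$\Phi_r(-h_r)\ge\Phi_r(\theta_r)+\langle h_r+\theta_r,\bar v_r(\theta_r)\rangle .$$
Combining this with (3) and summing,
$$\sum_{r\le s}\langle h_r+\theta_r,\bar v_r(\theta_r)\rangle\le sT\log J-\Phi_s(\theta_s).$$
Keep only the cell of $a$ in the sum defining $\Phi_s$. Since $Z_s$ is centered,
$$-\Phi_s(\theta_s)\le\sum_{r\le s}\Big(\langle h_r+\theta_r,v_r(a)\rangle+\frac\kappa4\|v_r(a)-v_{r^-}(a)\|^2\Big).$$
Lemma 2 now bounds the sum in the statement by $4\kappa\Lambda+s\tau^2(1+2\log J)/\kappa$, and $1+2\log J\le10\Lambda$. □

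The vector $\theta$ is known only after the pass, so we cannot sample from $\mu_s^\theta$. The following comparison makes that unnecessary.

**Lemma 4.** *If $\|\theta\|\le\tau$, then $\mu_s^\theta(\mathcal A)\le(e^\Lambda\mu_s^0(\mathcal A))^{1/2}$ for every set $\mathcal A$.*

**Proof.** We have $v_s=a_0+\sum_{r\in D_s}(v_r-v_{r^-})$. Hence, up to a factor common to all cells, the weights (2) are those for $\theta=0$ with $g_r$ replaced by $g_r-\theta/\tau$ for $r\in D_s$. The likelihood ratio of this shift has second moment $\exp(|D_s|\|\theta\|^2/\tau^2)\le e^\Lambda$. Apply the Cauchy–Schwarz inequality. □

**Lemma 5.** *Suppose that the proximal routine is called with inputs $(h_t,b_t)$, $t=1,\dots,m$, which satisfy (1) and may depend on the past. Let $x_t$ be its outputs and $\theta_t=x_t-b_t$. With probability at least $1-\zeta_0$, for all $a\in co(\mathcal F)$,*
$$\sum_{t\le m}\langle h_t+\theta_t,x_t-a\rangle\le20\kappa\Lambda^2+\frac{40\Lambda}{\kappa}\sum_{t\le m}\|\theta_t\|^2 .$$

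**Proof.** Fix a call and condition on everything before it. By Lemma 1, Step 2 stops at one of the $J$ batches. Put $\epsilon=1/(Je^\Lambda)$. Call $x$ *bad* if, for some scale, the points that violate $x$ have $\mu_s^0$-probability greater than $\epsilon$.

The current $x$ is independent of the batch about to be examined. The probability of stopping at a given batch with a bad $x$ is therefore at most $(1-\epsilon)^K\le\zeta_0/(mJ)$. With probability at least $1-\zeta_0$, no call returns a bad point. We work on this event.

Consider a call with output $x$ and $\theta=x-b$, so that $\nabla Q(x)=h+\theta$. Since $Q(x)\le Q(a_0)$, we have $\langle h,x-a_0\rangle\le\frac12+2H\le3H$. Together with (1) and $\|\theta\|\le2H$, this gives
$$\langle h+\theta,x-v\rangle\le8H\quad\text{for all }v\in co(\mathcal F).$$
For the scale selected in Step 3, Lemma 4 shows that the violating points have $\mu_s^\theta$-probability at most $J^{-1/2}=1/(8H^2)$. Hence
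$$\langle h+\theta,x-\bar v_s(\theta)\rangle\le2/H. \tag{4}$$

The selected scale satisfies $\tau^2\le4\|\theta\|^2+H^{-2}$. Every call belongs to exactly one of the $2\Lambda$ histories. Apply Lemma 3 to each history and add (4) over all calls. The resulting bound is
$$\frac{2m}H+8\kappa\Lambda^2+\frac{10\Lambda}\kappa\Big(4\sum_t\|\theta_t\|^2+\frac m{H^2}\Big).$$
Since $m\le H$, $\Lambda\le H$ and $\kappa\ge1$, the terms without $\theta_t$ total at most $12+8\kappa\Lambda^2\le20\kappa\Lambda^2$. □

It remains to combine the blocks without losing a power of $d$. For $e\in(R^n)^d$ and a dyadic interval $I$, write $e_I=\sum_{l\in I}e_l$. Then
$$\|e\|_G^2:=\langle e,Ge\rangle=\sum_I\|e_I\|^2 .$$
This quantity is at least $\sum_l\|e_l\|^2$, and it is at least $\|\sum_le_l\|^2$.

**Lemma 6.** *(i) If $x_l\in co(\mathcal F_l)$ for all $l$, then $\|x\|_G^2\le qR^2$. Also, $\sum_l\rho_l^2\le2R^2$.*

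*(ii) For every $e$,*
$$\langle Ue,e\rangle=\tfrac12\|e\|_G^2,\qquad\|G^{-1}Ue\|_G\le2q\|e\|_G,\qquad\|e-\eta G^{-1}Ue\|_G\le\|e\|_G .$$

**Proof.** (i) Give independent random signs $\sigma_I$ to the dyadic intervals of one length. Each block is symmetric, so $\sum_I\sigma_Ix_I\in\mathcal S$. Its expected squared norm is $\sum_I\|x_I\|^2$, which is therefore at most $R^2$. There are $q$ lengths. The case of length one also gives $\sum_lr_l^2\le R^2$, and so $\sum_l\rho_l^2\le2R^2$.

(ii) The identity follows from $U+U'=G$. Let $I_0$ and $I_1$ be the left and right halves of $I$, and let $w_I\le q$ be the number of dyadic intervals containing $I$. Grouping the pairs $j<l$ by the smallest dyadic interval that contains both, we get
$$\langle Ue,f\rangle=\sum_{|I|>1}w_I\langle e_{I_0},f_{I_1}\rangle+\frac q2\sum_l\langle e_l,f_l\rangle\le2q\|e\|_G\|f\|_G .$$
The choice $f=G^{-1}Ue$ proves the second assertion. The first two assertions imply
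$$\|e-\eta G^{-1}Ue\|_G^2\le(1-\eta+4q^2\eta^2)\|e\|_G^2\le\|e\|_G^2 .\qquad\square$$

**Proof of Theorem 1.** By induction, $W_t$, $X_t$ and $F_t$ lie in $\mathcal S$. We first check, also inductively, that every call satisfies (1). We have
$$b_{t+1}=(b_t-\eta G^{-1}Ub_t)+\eta G^{-1}Ux_t,$$
so Lemma 6 gives $\|b_{t+1}\|_G\le\|b_t\|_G+R$. Thus $\|b_{tl}\|\le mR$ and $\|e_{tl}\|\le2mR$. Also $R\le d\max_jr_j\le d^{3/2}\rho_l$, so the input $b$ has norm at most $md^{3/2}\le H$.

Since $\|\nabla C(W_t)-\nabla C(0)\|\le LR$, the input $h$ is a positive multiple of $\nabla C(0)$ plus a vector of norm at most
$$\frac{2(mR+2qdmR)}{q\rho_l}\le6md^{5/2}.$$
The choice of $a_{0l}$ then gives $\langle h,a_0-a\rangle\le12md^{5/2}\le H$.

Let $F^*=\sum_lx_l^*$ minimize $C$, with $x_l^*\in co(\mathcal F_l)$. In the call to block $l$ at time $t$,
$$\theta=\frac{e_{tl}}{\rho_l},\qquad h+\theta=\frac{2\,(u_t+(Ue_t)_l)}{q\rho_l}.$$
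With probability at least $1-\zeta$, the conclusion of Lemma 5 holds for all blocks. Multiply it by $q\rho_l^2/2$, sum over $l$, and substitute $\kappa=160q\Lambda$. By Lemma 6(i),
$$\sum_t\langle u_t,X_t-F^*\rangle+\sum_t\langle Ue_t,x_t-x^*\rangle\le3200q^2\Lambda^3R^2+\frac18\sum_t\|e_t\|_G^2 . \tag{5}$$

Expanding $\|b_{t+1}-x^*\|_G^2$ and using Lemma 6(ii), we obtain
$$\begin{aligned}\langle Ue_t,x_t-x^*\rangle&=\tfrac12\|e_t\|_G^2+\langle Ue_t,b_t-x^*\rangle\\&\ge\tfrac14\|e_t\|_G^2+\frac{\|b_{t+1}-x^*\|_G^2-\|b_t-x^*\|_G^2}{2\eta}.\end{aligned}$$
The last terms sum to at least $-\|x^*\|_G^2/(2\eta)\ge-4q^3R^2$. Since $q\le\Lambda$, inequality (5) yields
$$\sum_t\langle u_t,X_t-F^*\rangle+\frac18\sum_t\|e_t\|_G^2\le3204\,q^2\Lambda^3R^2 . \tag{6}$$

Put $x_0=e_0=0$. Then $x_t-x_{t-1}=e_t-(e_{t-1}-\eta G^{-1}Ue_{t-1})$. Lemma 6(ii) gives $\|X_t-X_{t-1}\|\le\|e_t\|_G+\|e_{t-1}\|_G$, and hence
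$$\sum_t\|X_t-X_{t-1}\|^2\le4\sum_t\|e_t\|_G^2 . \tag{7}$$

Now use smoothness at $W_t$, with $F_t-W_t=t(X_t-X_{t-1})/A_t$ and $t^2\le2A_t$. Then use convexity at $W_t$ against $F_{t-1}$ and $F^*$. This gives
$$\begin{aligned}A_tC(F_t)&\le A_tC(W_t)+A_t\langle\nabla C(W_t),F_t-W_t\rangle+L\|X_t-X_{t-1}\|^2\\&\le A_{t-1}C(F_{t-1})+tC(F^*)+32L\langle u_t,X_t-F^*\rangle+L\|X_t-X_{t-1}\|^2 .\end{aligned}$$
Summing over $t$ and applying (7) and (6),
$$A_m\Delta C(F_m)\le32\cdot3204\,q^2\Lambda^3LR^2 .$$
The error bound follows because $LR^2=M/4$, $q=O(\log 2d)$ and $\Lambda=O(\log md)$.

Finally we count resources. Each block keeps $m$ history entries, $2\Lambda$ cascades of depth at most $m$, and $2\Lambda JK$ samples. A sample needs at most $\Lambda$ normal vectors and is a convex combination of at most $J$ atoms. An output of the routine combines at most $J^2$ atoms. One atom causes at most $mJ$ steps in each cascade and one update of each sample. All these quantities are polynomial in $md$, apart from the factor $\log(1/\zeta)$ in $K$. Since $W_1=0$, only $m$ gradients are evaluated. □

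**Remark.** The sparsity of the gradient LASSO can be restored without another pass. Keep the columns used by $F_m$, and run $m^2$ Frank–Wolfe iterations on the problem restricted to them. The result has at most $m^2$ nonzero coefficients in each block, and its error exceeds $\Delta C(F_m)$ by at most $2M/(m^2+2)$.

## 5. Lower Bound

A *$B$-bit algorithm* carries at most $B$ bits from one column to the next. It may use unlimited computation, knows its position in the stream, and has free access to a random tape. After the last pass it produces a feasible coefficient vector from its memory and the tape. No other restriction is imposed.

**Theorem 2.** *There are absolute constants $c_2,c_3>0$ with the following property. For all $m,B\ge2$ and $d\ge1$, there is a finite family of least squares LASSO problems with $d$ constraints,*
$$n\le c_3m^4\log(mB)\qquad\text{and}\qquad\sum_lp_l\le d+(mB)^{c_3\lceil m/d\rceil},$$
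*such that every $B$-bit algorithm making $m$ passes has $\Delta C>c_2M/m^2$ with probability greater than $1/3$ on some member of the family.*

We use the pointer chasing problem. Alice holds $f_A:[N]\to[N]$ and Bob holds $f_B:[N]\to[N]$. Let $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$. Define $\pi_0=1$ and $\pi_t=f_t(\pi_{t-1})$. The following is Corollary 1.3 of Mao et al. (2024), which sharpens bounds of Nisan and Wigderson (1991) and Yehudayoff (2020).

**Lemma 7.** *Every randomized protocol in which Alice speaks first, at most $k-1$ messages are sent, and the parity of $\pi_k$ is computed with error at most $1/3$, uses $\Omega(N/k)$ bits.*

Their proof is for uniformly random inputs, so shared randomness is allowed. Pointer chasing is a standard source of streaming lower bounds (Feigenbaum et al., 2009). Agarwal and Sharathkumar (2010) used nearly orthogonal vectors to hide a point from a one-pass algorithm, and we use them similarly.

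**Proof of Theorem 2.** Let $d_0=2$ if $d=1$, and $d_0=2\lfloor\min(d,m)/2\rfloor$ otherwise. Put $s=\lceil(2m+3)/d_0\rceil$ and $k=d_0s$. Then $2m+3\le k\le4m$ and $s=O(\lceil m/d\rceil)$. Partition $\{1,\dots,k\}$ into sets $T_1,\dots,T_{d_0}$ of size $s$, with the odd numbers in the first half of the sets and the even numbers in the second half. Let $N=\lceil c_4k^7B\rceil$ for a large constant $c_4$.

*The design.* Take orthonormal vectors $\psi_j$ for $j\le d_0$, $\phi_{t,i}$ for $0\le t<k$ and $i\in[N]$, and $\phi_{\rm odd},\phi_{\rm even}$. Let $\phi_{k,i}$ mean $\phi_{\rm odd}$ or $\phi_{\rm even}$ according to the parity of $i$. Group $j$ consists of the $N^s$ columns
$$z=\sqrt s\,\psi_j+\sum_{t\in T_j}\big(\phi_{t,f_t(i_t)}-\phi_{t-1,i_t}\big),\qquad(i_t)_{t\in T_j}\in[N]^s .$$
If $d\ge2$, each group is a block with $L_1$ bound 1, and each remaining block has one zero column. If $d=1$, the two groups form one block with $L_1$ bound 2. Let $C(F)=\|F-y\|^2$, where
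$$y=\sqrt s\sum_j\psi_j+\phi_{\rm odd}-\phi_{0,1}.$$

The differences $\phi_{t,f_t(i_t)}-\phi_{t-1,i_t}$ for distinct $t$ of the same parity are orthogonal. A signed sum of one column from each group therefore has squared norm at most $k+(\sqrt k+\sqrt k)^2=5k$. When $d=1$, we have $R^2=4\cdot3s=6k$. In both cases $R^2\le6k$.

If $\pi_k$ is odd, choose $i_t=\pi_{t-1}$ in every group. The chosen columns sum to $y$, so $\min C=0$.

If $\pi_k$ is even, put
$$u=\sum_{t=0}^k\phi_{t,\pi_t}-\sqrt s\sum_j\psi_j .$$
For all $t$ and $i$, the product $\langle u,\phi_{t,f_t(i)}-\phi_{t-1,i}\rangle$ is 0 or 1, because $i=\pi_{t-1}$ implies $f_t(i)=\pi_t$. Every column thus has $-s\le\langle u,z\rangle\le0$. It follows that $\langle u,F\rangle\ge-k$ on $\mathcal S$, whereas $\langle u,y\rangle=-k-1$. Hence
$$\langle u,F-y\rangle\ge1\quad\text{for all }F\in\mathcal S,\qquad\|u\|^2=2k+1 .$$

*Reducing the sample size.* Replace the orthonormal vectors by fixed vectors in $\{\pm n^{-1/2}\}^n$ whose pairwise inner products are at most $1/(30k^2)$ in absolute value. By Hoeffding's inequality and a union bound, such vectors exist with $n=O(k^4\log(kN))$.

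In the original basis, $u$, $F$ and $F-y$ have coefficient $L_1$ norms at most $3k$, $3k$ and $5k$. So each of $\langle u,F-y\rangle$, $\|u\|^2$ and $\|F\|^2$ changes by at most $1/2$. After the replacement, $M=8R^2\le56k$. If $\pi_k$ is odd, we still have $\min C=0$. If $\pi_k$ is even, every feasible $F$ satisfies
$$\|F-y\|\ge\frac1{2\sqrt{2k+2}}\ge\frac1{4\sqrt k}.$$

*The protocol.* Since $k\le4m$, we can fix an absolute $c_2$ with $c_2M/m^2\le1/(256k)$. Suppose that an algorithm attains $\Delta C\le c_2M/m^2$ with probability at least $2/3$ for every pair $(f_A,f_B)$.

Alice can generate the first half of the groups, and Bob can generate the rest of the stream. By exchanging the memory contents, they simulate the algorithm with $2m$ messages of $B$ bits, after which both know its coefficient vector. Alice then sends her part of the fitted vector to accuracy $1/(16\sqrt k)$. That part has norm at most $R$, so $O(n\log k)$ bits suffice.

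Bob can now estimate $\|F-y\|$. If $\pi_k$ is odd and the algorithm succeeds, his estimate is at most $2/(16\sqrt k)$. If $\pi_k$ is even, it is at least $3/(16\sqrt k)$. He announces the parity accordingly.

This protocol has error at most $1/3$. It uses $2m+2\le k-1$ messages and $O(kB+k^5\log(kN))$ bits. For large $c_4$ this contradicts Lemma 7, since $N/k\ge c_4k^6B$. The number of columns is at most $d+d_0N^s$, which gives the stated size. □

**Remark.** Theorem 2 applies to the algorithm of Section 3, although that algorithm was described with real numbers. Implement each weighted choice by keeping the cell with the largest sum of its log weight and a Gumbel variable read from the tape. For constant $\zeta$, the state is then determined by the tape and by ordered lists containing $(md)^{O(1)}$ columns and their positions. In the family above, a column and its position take $O(m\log N+\log d)$ bits. The algorithm is therefore a $B$-bit algorithm for some $B=(md)^{O(1)}$, and the two theorems concern the same class.

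## 6. Discussion

When features are read block by block and memory is polynomial in $m$ and $d$, the best rate that holds for every number of features is $M/m^2$, up to logarithmic factors in $m$ and $d$. The rate $M/m$ of the gradient LASSO can thus be improved quadratically while keeping its constant and its independence of the number of inputs. The gain comes from using the pass more fully. The gradient LASSO compares every column with one fixed gradient, whereas the cascade changes its comparisons as the columns arrive.

Three limitations remain. The polynomial in Theorem 1 has high degree and large constants, so we make no claim about practical speed. There is a factor $\log^2(2d)\log^3(md)$ between the two theorems, and we do not know how much of it is necessary. Finally, the algorithm needs the same order in every pass, with the columns of each block adjacent. We have not treated interleaved blocks.

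## References

Agarwal, P. K., & Sharathkumar, R. (2010). Streaming algorithms for extent problems in high dimensions. *SODA*.

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2, 319–342.

Assadi, S., Karpov, N., & Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. *PODS*.

Bădoiu, M., & Clarkson, K. L. (2003). Smaller core-sets for balls. *SODA*.

Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., & Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

Carmon, Y., Jambulapati, A., Jin, Y., Lee, Y. T., Liu, D., Sidford, A., & Tian, K. (2023). ReSQueing parallel and private stochastic convex optimization. *FOCS*.

Çekirge, N. E., Gay, W., & Woodruff, D. P. (2025). Multipass linear sketches for geometric LP-type problems. arXiv:2507.11484.

Dwork, C., Naor, M., Pitassi, T., & Rothblum, G. N. (2010). Differential privacy under continual observation. *STOC*.

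Feigenbaum, J., Kannan, S., McGregor, A., Suri, S., & Zhang, J. (2009). Graph distances in the data-stream model. *SIAM Journal on Computing*, 38, 1709–1727.

Frank, M., & Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 95–110.

Gofer, E., Cesa-Bianchi, N., Gentile, C., & Mansour, Y. (2013). Regret minimization for branching experts. *COLT*.

He, B., Tao, M., & Yuan, X. (2012). Alternating direction method with Gaussian back substitution for separable convex programming. *SIAM Journal on Optimization*, 22, 313–340.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.

Kalai, A., & Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 291–307.

Kim, Y., & Kim, J. (2004). Gradient LASSO for feature selection. *ICML*.

Lan, G. (2013). The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

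Lin, C. Y., Song, C., & Diakonikolas, J. (2023). Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization. *ICML*.

Mao, X., Yang, G., & Zhang, J. (2024). Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 127–152.

Nisan, N., & Wigderson, A. (1991). Rounds in communication complexity revisited. *STOC*.

Solodov, M. V., & Svaiter, B. F. (1999). A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, 6, 59–70.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B*, 58, 267–288.

Tseng, P. (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.

Yehudayoff, A. (2020). Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 29, 485–494.
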